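# Step-Size Thresholds of the Extra-Gradient Method with Repeated Corrections for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extra-gradient method corrects a projected predictor once by the proximal point formula. It converges for solvable monotone $L$-Lipschitz variational inequalities when the constant step size $\beta$ satisfies $\beta L<1$. We ask how much of this range survives when the correction is applied $m\ge2$ times. For every $m$, we find the exact range in which the distance to a solution can never increase. We then prove convergence in the strictly larger range $(\beta L)^m(2+(\beta L)^{m+2})<1$, and show that this condition gives the exact worst-case threshold if and only if $4$ divides $m$. Finally, we show that no choice of step length in the last correction recovers the range $\beta L<1$. As $m\to\infty$, the three thresholds are $1-c/m+O(m^{-2})$ with $c=\ln3$, $\ln(1+\sqrt2)$ and $\ln\sqrt2$, respectively.

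**Keywords:** monotone variational inequalities, extra-gradient methods, repeated corrections, step-size thresholds

## 1. Introduction

Consider a nonempty closed convex set $\Omega\subset R^n$ and a mapping $F:\Omega\to R^n$ that is monotone and Lipschitz continuous with constant $L$. The problem VI$(\Omega,F)$ asks for $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

Given $u\in\Omega$ and $\beta>0$, the proximal point algorithm [9] moves to the solution $\bar w$ of

$$\text{(PPA)}\quad \bar w=P_\Omega[u-\beta F(\bar w)]. \tag{1.2}$$

It converges for every $\beta$, but it is implicit. He, Yuan and Zhang [3] treat the extra-gradient method [5] as a prediction-correction method: the predictor $P_\Omega[u-\beta F(u)]$ is substituted once into the right-hand side of (1.2). Under an assumption implied by $\beta L<1$, their analysis shows that this is a *contraction method*, that is, the distance to each solution does not increase. They also improve the method by choosing a step length in the correction.

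As with any prediction-correction pair, one may correct several times to come closer to the implicit method. With $m$ corrections the iteration is

$$(\mathrm{EG}_m)\quad w_0=u,\qquad w_{j+1}=P_\Omega[u-\beta F(w_j)],\qquad u^+=w_{m+1}. \tag{1.3}$$

With a free step length in the last correction, it is

$$u^+(\alpha)=P_\Omega[u-\alpha\beta F(w_m)]. \tag{1.4}$$

We study how far the conclusions of [3] extend to these methods.

Let $\mathcal P(\nu)$ be the class of solvable problems (1.1), in all dimensions, with $\beta L\le\nu$. Define three thresholds, each as the supremum of those $\nu$ for which the stated property holds for every problem in $\mathcal P(\nu)$ and every starting point in $\Omega$:

- $A_m$: method (1.3) is a contraction method;
- $B_m$: method (1.3) converges to a solution;
- $C_m$: some sequence of real step lengths makes (1.4) converge to a solution.

For $m=1$ all three equal $1$, the obstruction being $\beta F(u)=\nu u$. For $m\ge2$, let $a_m$, $b_m$ and $c_m$ be the respective roots in $(0,1)$ of

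$$\nu^m\max_{\zeta\in\mathbb C,\ |\zeta|=\nu}\left|\frac{1-\zeta}{1-\zeta^m}\right|=1,\qquad \nu^m(2+\nu^{m+2})=1,\qquad \nu^{2m}(1+\nu^2)=1. \tag{1.5}$$

We will prove that, for every $m\ge2$,

$$A_m=a_m<b_m\le B_m\le C_m<1,\qquad c_m\le C_m, \tag{1.6}$$

and

$$B_m=b_m\quad\text{if and only if}\quad 4\mid m. \tag{1.7}$$

Moreover, as $m\to\infty$ through all integers,

$$A_m=1-\frac{\ln3}{m}+O(m^{-2}),\quad B_m=1-\frac{\ln(1+\sqrt2)}{m}+O(m^{-2}),\quad C_m=1-\frac{\ln\sqrt2}{m}+O(m^{-2}). \tag{1.8}$$

Thus a single correction admits strictly larger steps than any other finite number of corrections. Repeated corrections also open a range of steps in which the method always converges, although it need not be a contraction method.

The inner iteration in (1.3) appears in Nemirovski [8], who stops it by a test and uses $\beta L\le1/\sqrt2$. Cevher, Piliouras, Sim and Skoulakis [2] analyse (1.3) with $\beta L=1/2$ and a number of corrections logarithmic in the number of iterations. For fixed $m$, the closest work is that of Azizian, Mitliagkas, Lacoste-Julien and Gidel [1]. They give a local spectral analysis without constraints under $(\beta\rho)^m\le1/4$, where $\rho$ is the spectral radius of the Jacobian at the solution.

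Nemirovski's estimate, or the hybrid proximal extragradient framework [7, 10], combines with the triangle inequality to give global convergence when $(\beta L)^m(2+\beta L)<1$. These arguments establish the contraction property, so by (1.6) they cannot reach the convergence threshold. We go further by bounding the residual at the *next* iterate.

Section 2 contains two basic inequalities, and Section 3 determines $A_m$. Section 4 proves convergence below $b_m$, and Section 5 decides when this is sharp. Section 6 treats free step lengths. Numerical values and remarks follow in Sections 7 and 8.

From now on, $m\ge2$, $0<\nu<1$ and $q:=\nu^m$. The step size is constant, and we absorb it into $F$. Hence $\beta=1$ and $F$ is $\nu$-Lipschitz.

## 2. Preliminaries

We use the projection inequality

$$(y-P_\Omega(y))^T(v-P_\Omega(y))\le0,\quad\forall y\in R^n,\ v\in\Omega, \tag{2.1}$$

which implies that $P_\Omega$ is firmly nonexpansive. The solutions of (1.1) are the zeros of the residual $e(u):=u-P_\Omega[u-F(u)]$. By monotonicity, every solution $u^*$ satisfies

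$$F(w)^T(w-u^*)\ge0,\quad\forall w\in\Omega. \tag{2.2}$$

Fix $u\in\Omega$. The map $w\mapsto P_\Omega[u-F(w)]$ is $\nu$-Lipschitz on $\Omega$, and its fixed point is $\bar w$. For $j\ge0$ put

$$\delta_j:=w_j-\bar w,\qquad\eta_{j+1}:=F(\bar w)-F(w_j).$$

Lipschitz continuity, firm nonexpansiveness and monotonicity give, for $i,j\ge0$,

$$\|\eta_{j+1}\|\le\nu\|\delta_j\|,\qquad\|\eta_{i+1}-\eta_{j+1}\|\le\nu\|\delta_i-\delta_j\|, \tag{2.3}$$

$$\|\delta_{j+1}\|^2\le\eta_{j+1}^T\delta_{j+1},\qquad\eta_{j+1}^T\delta_j\le0. \tag{2.4}$$

In particular,

$$\|\delta_j\|\le\|\eta_j\|\le\nu^j\|\delta_0\|\quad(j\ge1),\qquad\|e(u)\|=\|\delta_0-\delta_1\|\le2\|\delta_0\|. \tag{2.5}$$

If $\delta_0=0$, then $u$ is a solution and all $w_j$ equal $u$. Otherwise, in proving a homogeneous estimate, we may rescale the problem so that $\|\delta_0\|=1$.

The first lemma is the standard estimate from [8]. We include its short proof.

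**Lemma 1.** *For every $v\in\Omega$,*

$$2F(w_m)^T(w_m-v)\le\|u-v\|^2-\|u^+-v\|^2-\|\delta_0-\delta_m\|^2+\nu^2\|\delta_{m-1}-\delta_m\|^2. \tag{2.6}$$

**Proof:** Applying (2.1) to the projections that define $u^+$ and $w_m$ gives

$$2F(w_m)^T(u^+-v)\le\|u-v\|^2-\|u^+-v\|^2-\|u-u^+\|^2,$$

$$2F(w_{m-1})^T(w_m-u^+)\le\|u-u^+\|^2-\|u-w_m\|^2-\|w_m-u^+\|^2.$$

Add these to

$$2(F(w_m)-F(w_{m-1}))^T(w_m-u^+)\le\nu^2\|w_m-w_{m-1}\|^2+\|w_m-u^+\|^2.\qquad\square$$

When $\Omega=R^n$, we have $F(w_j)=\delta_0-\eta_{j+1}$. The second lemma replaces this identity in the presence of constraints.

**Lemma 2.** *For every $j\ge1$ and $v\in\Omega$,*

$$F(w_j)^T(w_j-v)\le(\delta_0-\eta_{j+1})^T(w_j-v)+\|\delta_j\|\,(\nu^j\|\delta_0\|-\|\delta_j\|). \tag{2.7}$$

**Proof:** Let $\bar n:=u-F(\bar w)-\bar w$ and $n_j:=u-F(w_{j-1})-w_j$. Then

$$F(w_j)=\delta_0-\eta_{j+1}-\bar n,\qquad n_j-\bar n=\eta_j-\delta_j.$$

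By (2.1), $\bar n^T(v-\bar w)\le0$ and $n_j^T\delta_j\ge0$. Therefore

$$-\bar n^T(w_j-v)\le-\bar n^T\delta_j\le(\eta_j-\delta_j)^T\delta_j,$$

and (2.5) completes the proof. $\square$

## 3. The contraction threshold

Let $h(\nu)$ be the left-hand side of the first equation in (1.5). It is continuous, tends to $0$ with $\nu$, and is strictly increasing by the maximum modulus principle. Put

$$\gamma:=\left|1-\nu\exp(2\pi i\lfloor m/2\rfloor/m)\right|.$$

The angle here lies in $[2\pi/3,\pi]$ and within $\pi/m$ of $\pi$. Hence

$$\gamma^2\ge1+\nu+\nu^2,\qquad\frac{q\gamma}{1-q}\le h(\nu)\le\frac{q(1+\nu)}{1-q}. \tag{3.1}$$

In particular, $a_m$ is well defined. For even $m$ we have $\gamma=1+\nu$, and $a_m$ is the root of $\nu^m(2+\nu)=1$.

**Lemma 3.** *If $\nu\le a_m$, then $\|\delta_0-\delta_m\|\ge\nu\|\delta_{m-1}-\delta_m\|$.*

**Proof:** Let $\|\delta_0\|=1$ and $D:=\|\delta_{m-1}-\delta_m\|/\nu^{m-1}$, so that $D\le1+\nu$. We must show that $\|\delta_0-\delta_m\|\ge qD$. From (3.1) and $h(\nu)\le1$,

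$$1-q\ge q\gamma,\qquad1-q^2\ge q^2(\gamma^2+2\gamma)\ge q^2(1+\nu)^2. \tag{3.2}$$

Since $\|\delta_0-\delta_m\|\ge1-q$, the case $D\le\gamma$ is settled.

Otherwise, write $D^2=1+\nu^2+2\nu\cos\psi$ with $0\le\psi<\pi/2$. The iteration map is $\nu$-Lipschitz, so $\|\delta_j-\delta_{j+1}\|\ge\nu^jD$ for $0\le j<m$. Together with (2.5), this gives

$$-\delta_j^T\delta_{j+1}\ge\nu^{2j+1}\cos\psi\ge\|\delta_j\|\|\delta_{j+1}\|\cos\psi.$$

These vectors are therefore nonzero, and the angle between $\delta_j$ and $-\delta_{j+1}$ is at most $\psi$. By the triangle inequality for angles, the angle $\Psi$ between $\delta_0$ and $(-1)^m\delta_m$ is at most $m\psi$.

Set $\zeta:=-\nu e^{i\Psi/m}$ and $r:=\|\delta_m\|/q\le1$. Then

$$|1-\zeta|\ge D,\qquad\|\delta_0-\delta_m\|^2=1-2r\operatorname{Re}\zeta^m+r^2q^2.$$

If $\operatorname{Re}\zeta^m\ge q^2$, the last expression is nonincreasing in $r\in[0,1]$, and $h(\nu)\le1$ gives

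$$\|\delta_0-\delta_m\|\ge|1-\zeta^m|\ge q|1-\zeta|\ge qD.$$

If $\operatorname{Re}\zeta^m<q^2$, that expression is at least $1-q^2(2r-r^2)\ge1-q^2$, and (3.2) applies. $\square$

**Theorem 1.** *For every $m\ge2$, we have $A_m=a_m<b_m$. Moreover, $a_m=1-(\ln3)/m+O(m^{-2})$.*

**Proof:** For $\nu\le a_m$, the contraction property follows from (2.2) and Lemmas 1 and 3.

Let $\nu>a_m$. There is a $\zeta$ with $a_m<|\zeta|<\nu$ and

$$|1-\zeta^m|<|\zeta|^m|1-\zeta|. \tag{3.3}$$

Multiply $\zeta$ by the $m$-th root of unity that brings it closest to the negative real axis. This preserves (3.3) and ensures that $z:=-\zeta$ has $\operatorname{Re}z\ge0$. Identifying $R^3$ with $R\times\mathbb C$, consider

$$\Omega=\{(x,y):|y|\le\varepsilon x\},\qquad F(x,y)=\left(-\frac{|y|^2}{x}\operatorname{Re}z,\ zy\right),\qquad F(0)=0. \tag{3.4}$$

This mapping is continuous on $\Omega$ and smooth for $x>0$. With $t=y/x$, its derivative in the direction $(x',y')$ is

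$$\big((|t|^2x'-2\operatorname{Re}(\bar ty'))\operatorname{Re}z,\ zy'\big).$$

The inner product of this vector with $(x',y')$ is $|y'-tx'|^2\operatorname{Re}z\ge0$. The norm of the derivative is at most $|z|+2\varepsilon+\varepsilon^2$. For small $\varepsilon$, the problem therefore belongs to $\mathcal P(\nu)$, and $u^*=0$ is a solution. Note also that $F(w)^Tw=0$ throughout $\Omega$.

Start at $u=(X,1)$ with $X$ large. By induction, no projection in (1.3) is active, and

$$w_j=\big(X+O(1/X),\ 1+\zeta+\dots+\zeta^j\big).$$

Since $u-u^+=F(w_m)$ is orthogonal to $w_m$,

$$\|u\|^2-\|u^+\|^2=\|u-w_m\|^2-\|u^+-w_m\|^2\longrightarrow|\zeta|^2\left(\left|\frac{1-\zeta^m}{1-\zeta}\right|^2-|\zeta|^{2m}\right)$$

as $X\to\infty$. The limit is negative by (3.3). Hence $A_m=a_m$.

Now take $\nu=a_m$. By (3.2), $q<1/2$, and so $\nu^{m+2}<\nu/2<\gamma-1$. It follows that $q(2+\nu^{m+2})<q(1+\gamma)\le1$, which means $a_m<b_m$.

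Finally, (3.1) gives $1/3<q\le1/(1+\gamma)$. Thus $\nu=1-O(1/m)$, $\gamma=2-O(1/m)$ and $q=1/3+O(1/m)$. Taking $m$-th roots gives the expansion. $\square$

The increase in distance does not depend on (3.4) having several solutions. Adding a sufficiently small positive multiple of the identity to $F$ makes the solution unique and preserves the strict inequality.

## 4. Convergence beyond the contraction threshold

The last term of (2.6) is at most $q^2\|e(u)\|^2$. We will charge it to the preceding iteration by means of the following bound.

**Lemma 4.** *We have $\|e(u^+)\|\le(1+\nu^{m+2})\|\delta_0\|$.*

**Proof:** Let $\|\delta_0\|=1$, $e^+:=e(u^+)$, $E:=\|e^+\|$ and $t:=\|\delta_{m+1}\|\le\nu^{m+1}$. Since $u^+\in\Omega$, (2.1) gives $E^2\le F(u^+)^Te^+$. Lemma 2 with $j=m+1$ and $v=u^+-e^+\in\Omega$ yields

$$E^2\le\|\delta_0-\eta_{m+2}\|E+t(\nu^{m+1}-t). \tag{4.1}$$

Because $\|\delta_0-\eta_{m+2}\|\le1+\nu t$, we obtain

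$$E^2\le(1+\nu^{m+2})E-(\nu E-t)(\nu^{m+1}-t). \tag{4.2}$$

If $E<1$, there is nothing to prove. If $E\ge1$, then $\nu E>t$, and (4.2) gives the assertion. $\square$

Define

$$V(u,v):=\|u-v\|^2+q^2\|e(u)\|^2,\qquad\kappa:=(1-q)^2-q^2(1+\nu^{m+2})^2.$$

Adding a squared displacement to the squared distance is a familiar device for reflected methods; see, for example, [6]. Note that $\kappa>0$ exactly when $\nu<b_m$.

**Theorem 2.** *Suppose that $\nu^m(2+\nu^{m+2})<1$. For every problem in $\mathcal P(\nu)$ and every $u^0\in\Omega$, the sequence $\{u^k\}$ generated by (1.3) converges to a solution. For every solution $u^*$ and every $K\ge1$,*

$$\min_{0\le k<K}\|e(u^k)\|^2\le\frac{4V(u^0,u^*)}{\kappa K},\qquad F(v)^T(\tilde w^K-v)\le\frac{V(u^0,v)}{2K},\quad\forall v\in\Omega, \tag{4.3}$$

*where $\tilde w^K$ is the average of the points $w_m$ from the first $K$ iterations.*

**Proof:** Since $\nu\|\delta_{m-1}-\delta_m\|\le q\|e(u)\|$, Lemma 1 implies

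$$2F(w_m)^T(w_m-v)\le V(u,v)-V(u^+,v)-\big(\|\delta_0-\delta_m\|^2-q^2\|e(u^+)\|^2\big). \tag{4.4}$$

By (2.5) and Lemma 4,

$$\|\delta_0-\delta_m\|^2-q^2\|e(u^+)\|^2\ge\kappa\|\delta_0\|^2. \tag{4.5}$$

Taking $v=u^*$ and using (2.2) and (2.5), we find

$$V(u^{k+1},u^*)\le V(u^k,u^*)-\frac\kappa4\|e(u^k)\|^2. \tag{4.6}$$

Thus $\{u^k\}$ is bounded, $e(u^k)\to0$, and the first bound in (4.3) holds.

Any cluster point $u^\infty$ is a solution. The sequence $V(u^k,u^\infty)$ is nonincreasing by (4.6), and a subsequence tends to zero. Hence $u^k\to u^\infty$.

The second bound follows by summing (4.4), using (4.5) and $F(v)^T(w_m-v)\le F(w_m)^T(w_m-v)$. $\square$

The restriction on $\nu$ entered this proof only through (4.5). Convergence follows whenever that inequality holds with some positive constant in place of $\kappa$.

## 5. The main theoretical result

We test Theorem 2 on the planar problems

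$$\Omega=\mathbb C,\qquad F(u)=zu,\qquad0<|z|\le\nu,\quad\operatorname{Re}z\ge0. \tag{5.1}$$

They belong to $\mathcal P(\nu)$ and have the unique solution $0$. For purely imaginary $z$, this is the example in [3, Section 5]. On (5.1),

$$w_j=\frac{1-(-z)^{j+1}}{1+z}\,u. \tag{5.2}$$

**Theorem 3.** *For every $m\ge2$, we have $B_m\ge b_m$, with equality if and only if $4\mid m$. When $4\mid m$, method (1.3) converges for all problems in $\mathcal P(\nu)$ and all starting points in $\Omega$ if and only if*

$$\nu^m(2+\nu^{m+2})<1.$$

*As $m\to\infty$ through all integers, $B_m=1-\ln(1+\sqrt2)/m+O(m^{-2})$.*

**Proof:** Theorem 2 gives $B_m\ge b_m$. Let $4\mid m$ and take $z=i\nu$ in (5.1). Then $(-z)^{m+2}=-\nu^{m+2}$, and

$$\frac{|u^+|^2}{|u|^2}=\frac{(1+\nu^{m+2})^2}{1+\nu^2}=1+\frac{\nu^2}{1+\nu^2}\big(\nu^m(2+\nu^{m+2})-1\big).$$

For $\nu\ge b_m$, the method therefore fails from every $u^0\ne0$.

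Conversely, suppose that $B_m=b_m$. Put $\nu=b_m$ and choose $\nu_l\downarrow\nu$ with $\nu<\nu_l<1$. By the observation after Theorem 2, inequality (4.5) cannot hold throughout $\mathcal P(\nu_l)$ with a positive constant. Hence there are a problem in $\mathcal P(\nu_l)$ and a point $u$ such that

$$\|\delta_0\|=1,\qquad\|\delta_0-\delta_m\|^2-\nu_l^{2m}\|e^+\|^2\le1/l.$$

The vectors $\delta_0,\dots,\delta_{m+1},\eta_1,\dots,\eta_{m+2},e^+$ are bounded independently of $l$. Embed their span isometrically in $R^{2m+5}$ and pass to a convergent subsequence. The limit vectors satisfy the relations (2.3)–(2.5) among them, as well as (4.1), (4.2) and the bound in Lemma 4, all with the constant $\nu$. Consequently,

$$1-q\le\|\delta_0-\delta_m\|\le q\|e^+\|\le q(1+\nu^{m+2})=1-q.$$

Equality holds throughout. The first equality forces $\delta_m=q\delta_0$. The equality $\|e^+\|=1+\nu^{m+2}$, inserted in (4.2) and then (4.1), forces

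$$\|\delta_{m+1}\|=\nu^{m+1},\qquad\eta_{m+2}=-\nu^{m+2}\delta_0.$$

By (2.3) and (2.4), it follows that $\delta_j=\eta_j$ and $\|\eta_j\|=\nu^j$ for $1\le j\le m+1$.

Put $\eta_0:=\delta_0$. By (2.3), the numbers

$$\nu^{-j}\|\eta_{j+2}-\eta_j\|,\qquad0\le j\le m,$$

are nonincreasing. Each is at most $1+\nu^2$, and the last equals $1+\nu^2$. They are therefore all equal to $1+\nu^2$, which gives

$$\eta_{j+2}=-\nu^2\eta_j,\qquad0\le j\le m. \tag{5.3}$$

By (2.4), both $\eta_1^T\eta_0$ and $\eta_2^T\eta_1=-\nu^2\eta_1^T\eta_0$ are nonpositive. Thus $\eta_1$ is orthogonal to $\eta_0$. If $m$ is odd, (5.3) makes $\eta_m$ orthogonal to $\eta_0$. If $m\equiv2\pmod4$, it gives $\eta_m=-q\eta_0$. Both contradict $\eta_m=q\eta_0$, so $4\mid m$.

It remains to prove the expansion. The definition of $b_m$ gives $b_m^m(2+b_m^m)>1$, so that

$$B_m>(\sqrt2-1)^{1/m}.$$

For an upper bound, take $z=i\nu e^{-i\theta}$ in (5.1), with $0\le\theta<2\pi/(m+2)$ chosen so that $(-z)^{m+2}=-\nu^{m+2}$. Then $|1+z|^2\le2+2\theta$. By (5.2), the method fails whenever $(1+\nu^{m+2})^2\ge2+2\theta$. For large $m$ this gives

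$$B_m\le\big(\sqrt2-1+O(1/m)\big)^{1/(m+2)}.$$

The two bounds yield the expansion. $\square$

When $4\mid m$, nonlinearity, constraints and dimension thus have no effect on the threshold. A step size that works for the planar rotation works for every solvable monotone problem with the same Lipschitz constant.

## 6. Modification of the correction step length

Following the idea of Modification 1 in [3], we now let the step length in (1.4) depend on the iterate. For the positive result we use the hyperplane step length of Iusem and Svaiter [4],

$$\alpha=\frac{F(w_m)^T(u-w_m)}{\|F(w_m)\|^2}, \tag{6.1}$$

and stop if $e(u)=0$. The negative result allows arbitrary real step lengths, even ones chosen with full knowledge of the problem.

**Theorem 4.** *If $\nu^{2m}(1+\nu^2)<1$, then method (1.4) with (6.1) is well defined and converges to a solution for every problem in $\mathcal P(\nu)$ and every $u^0\in\Omega$. Moreover, $c_m\le C_m<1$ for every $m\ge2$, and $C_m=1-(\ln\sqrt2)/m+O(m^{-2})$.*

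**Proof:** Let $\|\delta_0\|=1$ and $t:=\|\delta_m\|\le q$. Apply Lemma 2 with $j=m$ and $v=u$, together with the identity

$$2(\delta_0-\eta_{m+1})^T(\delta_0-\delta_m)=\|\delta_0-\eta_{m+1}-\delta_m\|^2+1-\|\eta_{m+1}\|^2-t^2.$$

This gives

$$2F(w_m)^T(u-w_m)\ge1-(1+\nu^2)t^2-2t(q-t)=1-\nu^2t^2-q^2+(q-t)^2.$$

Undoing the normalization, we obtain

$$2F(w_m)^T(u-w_m)\ge\big(1-(1+\nu^2)q^2\big)\|\delta_0\|^2. \tag{6.2}$$

Hence (6.1) is well defined and positive unless $u$ is a solution. By (2.2) and nonexpansiveness of the projection,

$$\|u^+(\alpha)-u^*\|^2\le\|u-u^*\|^2-\frac{(F(w_m)^T(u-w_m))^2}{\|F(w_m)\|^2}. \tag{6.3}$$

The iterates are bounded. So are the vectors $F(w_m)$, which depend continuously on $u$. From (6.2), (6.3) and (2.5), we get $e(u^k)\to0$. A cluster point is then a solution, and (6.3) shows that it is the limit. In particular,

$$C_m\ge c_m>2^{-1/(2m)}. \tag{6.4}$$

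For the upper bounds, we return to (5.1), where

$$u^+(\alpha)=(1-\alpha\lambda(z))u,\qquad\lambda(z):=\frac{z(1-(-z)^{m+1})}{1+z}.$$

Suppose that $\operatorname{Re}\lambda(z)<0$ for some $z$ admissible in (5.1). The admissible set is connected, and $\lambda$ is positive on its real part. Hence some admissible $z$ has $\operatorname{Re}\lambda(z)=0$. For this problem, $|u^+(\alpha)|\ge|u|$ for all $u$ and all real $\alpha$, so $C_m\le\nu$.

On the unit circle,

$$\operatorname{Re}\lambda(e^{i\varphi})=\frac{\cos(\varphi/2)+(-1)^m\cos((m+\frac32)\varphi)}{2\cos(\varphi/2)}.$$

Take $\varphi=\pi/(m+\frac32)$ for even $m$, and $\varphi=2\pi/(m+\frac32)$ for odd $m\ge3$. In both cases $0<\varphi<\pi/2$, and the numerator equals $\cos(\varphi/2)-1<0$. By continuity, $\operatorname{Re}\lambda(\nu e^{i\varphi})<0$ for some $\nu<1$. Thus $C_m<1$.

Finally, let $\nu^{m+1}\ge1/2$. Take $z=i\nu e^{-i\theta}$, with $0\le\theta<2\pi/(m+1)$ chosen so that $(-z)^{m+1}=\nu^{m+1}e^{-i\pi/4}$. Uniformly in such $\nu$, we have $z+|z|^2=1+i+O(1/m)$. Therefore

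$$|1+z|^2\operatorname{Re}\lambda(z)=\operatorname{Re}\big[(z+|z|^2)(1-\nu^{m+1}e^{-i\pi/4})\big]=1-\sqrt2\,\nu^{m+1}+O(1/m).$$

It follows that $C_m^{m+1}\le1/\sqrt2+O(1/m)$. Together with (6.4), this proves the expansion. $\square$

Since $\alpha=1$ is allowed in (1.4), we have $B_m\le C_m$. Theorems 1–4 therefore establish (1.6)–(1.8).

## 7. Numerical values

Table 1 lists the roots of (1.5). For $m=3$, the identity

$$|1+\zeta+\zeta^2|^2=\left(2\operatorname{Re}\zeta+\tfrac12(1+\nu^2)\right)^2+\tfrac34(1-\nu^2)^2,\qquad|\zeta|=\nu,$$

shows that $a_3$ solves $2\nu^3=\sqrt3(1-\nu^2)$.

*Table 1.* Values of $\beta L$, rounded to three decimals. Bold entries are exact thresholds, and the others are lower bounds.

| $m$ | Contraction, $a_m$ | Convergence, $b_m$ | Free step length, $c_m$ |
|---|---|---|---|
| 2 | **0.618** | 0.673 | 0.869 |
| 3 | **0.735** | 0.762 | 0.905 |
| 4 | **0.775** | **0.813** | 0.926 |
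| 8 | **0.876** | **0.899** | 0.960 |
| 16 | **0.935** | **0.947** | 0.979 |

For example, take four corrections. At $\beta L=0.8$, an iteration can move away from the unique solution, yet the method always converges. At $\beta L=0.9$, it diverges on the planar rotation, while the step length (6.1) restores convergence for every problem.

## 8. Concluding remarks

Repeating the proximal point correction brings the extra-gradient method closer to an unconditionally convergent algorithm, but it reduces the admissible range of step sizes. For large $m$, the critical values of $(\beta L)^m$ tend to $1/3$ for contraction, $\sqrt2-1$ for convergence, and $1/\sqrt2$ for convergence with the best step lengths. The contraction property for $\nu\le a_m$ and the convergence statements in Theorems 2 and 4 use monotonicity only through (2.2), so they also hold for Lipschitz pseudomonotone mappings.

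We have not found the exact value of $C_m$, or of $B_m$ when $4\nmid m$. Our upper and lower bounds for these quantities differ by $O(m^{-2})$, which leaves a substantial gap for small $m$.
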